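# QUICKEST SEARCH OVER CORRELATED SEQUENCES WITH MODEL UNCERTAINTY: A SHORT PROOF OF ASYMPTOTIC OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An infinite, ordered supply of data sequences is searched for one abnormal sequence. The normal/abnormal states form a Markov chain, and the abnormal sequences share an unknown distribution from a finite list. Heydari, Tajer, and Poor proposed a posterior threshold strategy for this problem and stated that it is first-order asymptotically optimal under every abnormal distribution. This paper gives a short, self-contained proof. It assumes that each candidate has positive prior probability and positive, finite Kullback–Leibler divergence from the normal distribution. It also assumes that no sequence is certain to be abnormal, initially or given its predecessor, and that an abnormal sequence can follow a normal one. The key step shows that a sum of square roots of posterior probabilities contracts in expectation at every sample, whether or not the search switches sequences. This one inequality locates the dynamic programming thresholds and shows that switching ends. The strong law of large numbers then gives the delay.

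***Index Terms*—** Quickest search, correlated sequences, model uncertainty, Hellinger affinity, asymptotic optimality.

## 1. INTRODUCTION

In quickest search, an observer samples one sequence at a time and must name an abnormal one quickly and reliably. Heydari, Tajer, and Poor [1] study the case in which neighboring sequences have dependent states and the abnormal distribution is one of $M$ candidates. Their strategy moves on whenever the next sequence is more likely to be abnormal than the current one. It stops at a threshold obtained from a dynamic program. Their main result [1, Theorem 2] is that, under the $k$th candidate, its mean delay is asymptotic to $|\log \mathsf P_{\mathsf e}|/D(f_{\theta_k}\|f_0)$ as the error probability $\mathsf P_{\mathsf e}$ vanishes, and that this is the best possible. No proof is printed in [1].

For independent sequences with known distributions, the optimal rule is the cumulative sum test [2]. Its sample complexity is studied in [3] through renewal equations. The upper bound there assumes a condition on overshoots and lowers the switching threshold to ease the derivation. For the same model, [4] proves exact optimality of greedy sampling using Gittins indices. The closest earlier work is [5] and [6], which treat correlated sequences with $M=1$. Their proofs were not available for comparison, and we know of no published proof for $M>1$.

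Two features obstruct the renewal approach in the model of [1]. First, the search does not restart after a switch, since the discarded data carry information about both the next state and the unknown distribution. Secondly, the normal density may be a mixture of the abnormal ones, in which case a sample can leave the posterior probability of abnormality unchanged.

This paper handles both features with one potential function (Lemma 1), under the nondegeneracy conditions (2) below. The proof needs no renewal theory, overshoot estimates, second moments, or distinction between positive and negative correlation. It uses no result of [1]. Its only outside tools are the strong law of large numbers and elementary facts of integration.

Several ingredients are borrowed. Sums of square roots of probabilities, controlled by Hellinger affinities, are the device of Walker [7] in Bayesian consistency. Showing that a sampling rule settles exponentially fast and then applying the law of large numbers follows Chernoff [8]. The lower bound adapts the maximal log-likelihood argument of Lai [9]. The contribution here is the particular potential, its compatibility with switching, and its use to bound the thresholds.

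## 2. PROBLEM FORMULATION

### 2.1. Data Model

Sequence $i\in\mathbb N$ has a state $\mathsf T_i\in\{\mathsf H_0,\mathsf H_1\}$. The states form a Markov chain with

$$
\mathbb P(\mathsf T_1=\mathsf H_1)=\epsilon,\qquad \mathbb P(\mathsf T_{i+1}=\mathsf H_1\mid \mathsf T_i=\mathsf H_j)=\epsilon_j,\quad j\in\{0,1\}. \tag{1}
$$

A parameter $\theta$ is drawn once, independently of the states, with $\mathbb P(\theta=\theta_k)=\mu_k$ for $k\in\{1,\dots,M\}$. Given the states and $\theta=\theta_k$, all observations are independent. They have density $f_0$ in normal ($\mathsf H_0$) sequences and $f_k\triangleq f_{\theta_k}$ in abnormal ($\mathsf H_1$) sequences. We write $\mathbb P^k$ and $\mathbb E^k$ for probability and expectation given $\theta=\theta_k$, and set $D_k\triangleq\int f_k\log(f_k/f_0)$. Throughout, we assume

$$
\epsilon_0>0,\qquad \max\{\epsilon,\epsilon_0,\epsilon_1\}<1,\qquad \mu_k>0,\qquad 0<D_k<\infty\quad\text{for all }k. \tag{2}
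$$

These conditions and the infinite supply of sequences are implicit in [1]. The conditions on $\mu_k$ and $D_k$ make the delay formula meaningful, and the others exclude cases in which it can fail:

- If $\epsilon=1$, the first sequence can be declared without error.
- If the supply is finite or $\epsilon_0=0$, with the other conditions in force, all sequences are normal with positive probability. The error then cannot vanish.
- If $\epsilon_1=1$, merely skipping ahead reduces the error geometrically, however small $D_k$ is.
- If $\epsilon_0=1$, evidence that a sequence is normal certifies its successor. Such evidence can accumulate faster than $D_k$.

### 2.2. Sampling Model

At time $t\ge1$, the observer takes a sample $Y_t$ from sequence $s_t$, where $s_1=1$. Based on $\mathcal F_t\triangleq\sigma(Y_1,\dots,Y_t)$, it stops and declares $s_t$ abnormal, stays ($s_{t+1}=s_t$), or switches ($s_{t+1}=s_t+1$). A strategy $\Phi$ consists of these decisions, with an almost surely finite stopping time $\tau$. Randomization is allowed by adding an independent variable to $\mathcal F_0$. Define

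$$
B_t\triangleq\{\mathsf T_{s_t}=\mathsf H_1\},\qquad \pi_t\triangleq\mathbb P(B_t\mid\mathcal F_t).
$$

All posteriors below are exact conditional probabilities, as defined in [1]. The recursive formulas given there are not needed.

It is convenient to generate the samples by time rather than by sequence. Given $\theta=\theta_k$, take i.i.d. variables $Z_t\sim f_k$ and $U_t\sim f_0$, independent of each other and of the states. Set $Y_t=Z_t$ on $B_t$ and $Y_t=U_t$ otherwise. Each step uses a fresh variable with the correct density, so this produces the correct joint law under every strategy. The strong law of large numbers gives

$$
L_t\triangleq\sum_{u=1}^t\log\frac{f_k(Z_u)}{f_0(Z_u)}=tD_k+o(t)\qquad\mathbb P^k\text{-almost surely}, \tag{3}
$$

where $L_0=0$. The walk $L_t$ does not depend on the strategy. If samples $r+1,\dots,t$ all come from one abnormal sequence, their likelihood ratio of $f_k$ to $f_0$ is $e^{L_t-L_r}$.

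### 2.3. Problem Formulation

The error probability of a strategy is $\mathsf P_{\mathsf e}(\Phi)\triangleq\mathbb P(B_\tau^{\,c})=\mathbb E\{1-\pi_\tau\}$. For a sampling cost $c>0$, its Bayesian cost is

$$
R_c(\Phi)\triangleq\mathsf P_{\mathsf e}(\Phi)+c\,\mathbb E\{\tau\}.
$$

The benchmark for the delay under the $k$th distribution is

$$
N_k(\alpha)\triangleq\inf\big\{\mathbb E^k\{\tau\}:\ \mathsf P_{\mathsf e}(\Phi)\le\alpha\big\}.
$$

## 3. QUICKEST SEARCH ALGORITHM

We first describe the strategy of [1], which we denote by $\Phi_c$. At time $t$, the next sequence is abnormal with conditional probability

$$
\bar\pi_t\triangleq\epsilon_1\pi_t+\epsilon_0(1-\pi_t).
$$

The switching rule is

$$
\text{switch if and only if}\quad \pi_t<\pi_L^*\triangleq\frac{\epsilon_0}{1-\epsilon_1+\epsilon_0},\quad\text{equivalently}\quad\pi_t<\bar\pi_t. \tag{4}
$$

By (2), $\pi_L^*<1$.

To define the stopping rule, call a joint law $b$ of the current state and $\theta$ a *belief*. Let $C(b)$ be the minimal cost of continuing from $b$. This is the infimum, over strategies that take at least one more sample, of the error probability plus $c$ times the expected number of further samples. In the notation of [1], $C=c+\min_iJ_i$.

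Let $C_k(\pi)$ be the value of $C$ when $\theta=\theta_k$ is certain and the current sequence is abnormal with probability $\pi$. The threshold $\pi_U^k$ is a solution of

$$
1-\pi_U^k=C_k(\pi_U^k). \tag{5}
$$

The strategy $\Phi_c$ follows (4) until

$$
\tau_c\triangleq\inf\big\{t:\ \pi_t\ge\pi_U^{\hat k_t}\big\},\qquad \hat k_t\in\arg\max_k\,\mathbb P(\theta=\theta_k\mid B_t,\mathcal F_t). \tag{6}
$$

We analyze (4) as though it ran forever. This process does not depend on $c$, and it agrees with $\Phi_c$ up to time $\tau_c$. Define

$$
d\triangleq\min_k\int|f_k-f_0|\in(0,2],\qquad \rho\triangleq1-\frac{d^2\epsilon_0^2}{32\sqrt M}\in(0,1).
$$

The following lemma is the core of the argument.

**Lemma 1** *If rule (4) is followed from time $u$, starting from any belief, then for all $t\ge0$,*

$$
\mathbb E\big\{\sqrt{1-\pi_{u+t}}\ \big|\ \mathcal F_u\big\}\le\sqrt{M(1-\pi_u)}\;\rho^{\,t}. \tag{7}
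$$

*Proof.* Define

$$
w_k^t\triangleq\mathbb P(\theta=\theta_k\mid\mathcal F_t),\qquad V_t\triangleq\sqrt{1-\pi_t}\ \sum_{k=1}^M\sqrt{w_k^t}\,.
$$

Since $1\le\sum_k\sqrt{w_k^t}\le\sqrt M$, it suffices to prove $\mathbb E\{V_{t+1}\mid\mathcal F_t\}\le\rho V_t$.

Condition on $\mathcal F_t$, which determines $s_{t+1}$. Write $w_k=w_k^t$, and let

$$
q_k\triangleq\mathbb P^k(B_{t+1}\mid\mathcal F_t),\qquad p\triangleq\mathbb P(B_{t+1}\mid\mathcal F_t)=\sum_kw_kq_k,
$$

omitting indices with $w_k=0$. Rule (4) gives $p=\max\{\pi_t,\bar\pi_t\}$, and $\bar\pi_t\ge\epsilon_0(1-\pi_t)$. Hence

$$
p\ge\pi_t\qquad\text{and}\qquad p\ge\epsilon_0/2. \tag{8}
$$

Given $\theta=\theta_k$, the next sample has density $g_k\triangleq(1-q_k)f_0+q_kf_k$. Its overall density is $g\triangleq\sum_kw_kg_k$. By Bayes' rule,

$$
1-\pi_{t+1}=(1-p)\frac{f_0(Y_{t+1})}{g(Y_{t+1})},\qquad w_k^{t+1}=w_k\frac{g_k(Y_{t+1})}{g(Y_{t+1})}.
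$$

When we integrate $V_{t+1}$ against $g$, the denominators cancel:

$$
\mathbb E\{V_{t+1}\mid\mathcal F_t\}=\sqrt{1-p}\ \sum_k\sqrt{w_k}\;h_k,\qquad h_k\triangleq\int\sqrt{f_0\,g_k}\,. \tag{9}
$$

Apply the Cauchy–Schwarz inequality to $|g_k-f_0|=|\sqrt{g_k}-\sqrt{f_0}|\,(\sqrt{g_k}+\sqrt{f_0})$. This gives Le Cam's inequality,

$$
q_kd\le\int|g_k-f_0|\le2\sqrt{1-h_k^2},
$$

so $h_k\le1-d^2q_k^2/8$. Moreover, Jensen's inequality and (8) give

$$
\sum_k\sqrt{w_k}\,q_k^2\ \ge\ \sum_kw_kq_k^2\ \ge\ p^2\ \ge\ \frac{\epsilon_0^2}{4}\ \ge\ \frac{\epsilon_0^2}{4\sqrt M}\sum_k\sqrt{w_k}\,.
$$

Therefore $\sum_k\sqrt{w_k}\,h_k\le\rho\sum_k\sqrt{w_k}$. Substituting this and $1-p\le1-\pi_t$ into (9) completes the proof. ∎

The proof compares $f_0$ with each $g_k$ separately and never with the mixture $g$. It is therefore unaffected when $f_0$ lies in the convex hull of the abnormal densities.

Next, we use Lemma 1 to locate the thresholds without solving the dynamic program.

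**Lemma 2** *Let $K\triangleq9M/(1-\rho)^2$. Equation (5) has a solution for all small $c$, and every solution satisfies*

$$
c\le1-\pi_U^k\le Kc. \tag{10}
$$

*Proof.* Start from a belief $b$ under which the current sequence is abnormal with probability $\pi$, and put $x\triangleq(1-\pi)/c$. Follow (4), and stop after the first $\nu\ge1$ further samples for which the posterior error probability is at most $c$. By (7) and Markov's inequality, $\mathbb P(\nu>t)\le\sqrt{Mx}\,\rho^t$ for $t\ge1$. This strategy thus has error at most $c$ and $\mathbb E\{\nu\}\le1+\sqrt{Mx}/(1-\rho)$. Since any continuation pays for at least one sample,

$$
1\le\frac{C(b)}c\le2+\frac{\sqrt{Mx}}{1-\rho}. \tag{11}
$$

At a solution of (5), the middle term equals $x$. Hence $1\le x\le3\sqrt{Mx}/(1-\rho)$, which gives (10).

For existence, note that $C_k$ is an infimum of affine functions of $\pi$. It is therefore concave, and so continuous on $(0,1)$. By (11), $1-\pi-C_k(\pi)$ is negative for $\pi>1-c$, and it is positive at $\pi=1/2$ when $c$ is small. ∎

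Lemma 1 also shows that the search settles on an abnormal sequence, and this determines the delay.

**Lemma 3** *Under rule (4), let $\nu_c\triangleq\inf\{t\ge1:1-\pi_t\le c\}$. For every $k$ and $c\in(0,1)$, $\mathbb E^k\{\nu_c\}$ is finite, and*

$$
\limsup_{c\to0}\frac{\mathbb E^k\{\nu_c\}}{|\log c|}\le\frac1{D_k}.
$$

*Proof.* By (7) with $u=1$, the variable $W\triangleq\sum_{t\ge1}\rho^{-t/2}\sqrt{1-\pi_t}$ has finite mean under $\mathbb P$. It also has finite mean under $\mathbb P^k$, since $\mathbb P^k\le\mathbb P/\mu_k$. Clearly $1-\pi_t\le W^2\rho^t$, and $\log W\le W$ then gives

$$
\nu_c\le1+\frac{|\log c|+2W}{|\log\rho|}. \tag{12}
$$

The same bound shows that $\pi_t\to1>\pi_L^*$, so there are almost surely only finitely many switches. Also, $\sum_t\mathbb P(B_t^{\,c})=\sum_t\mathbb E\{1-\pi_t\}<\infty$ by (7), so $B_t$ holds for all large $t$. Thus there is almost surely a finite $r$ such that $B_r$ holds and $s_t=s_r$ for all $t\ge r$.

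Let $a_t\triangleq\mathbb P(B_t,\ \theta=\theta_k\mid\mathcal F_t)$. An event that occurs has positive posterior probability almost surely, so $a_r>0$ under $\mathbb P^k$. Bayes' rule for samples $r+1,\dots,t$ gives

$$
(1-\pi_t)\,a_r\,e^{L_t-L_r}=(1-\pi_r)\,a_t\le1.
$$

Both facts hold almost surely on the relevant events for each fixed pair $r\le t$, so they also hold at the random time $r$.

By (3), $1-\pi_t\le e^{-tD_k+o(t)}$. Hence $\limsup_{c\to0}\nu_c/|\log c|\le1/D_k$ almost surely under $\mathbb P^k$. By (12), this ratio is bounded for $c\le1/e$ by an integrable variable that does not depend on $c$. The reverse Fatou lemma completes the proof. ∎

The matching lower bound uses the same walk $L_t$ and applies to every strategy.

**Lemma 4** *For every $k$,*

$$
\liminf_{\alpha\to0}\frac{N_k(\alpha)}{|\log\alpha|}\ge\frac1{D_k}.
$$

*Proof.* Fix a strategy with $\mathsf P_{\mathsf e}\le\alpha$, and let $\beta_t\triangleq\mathbb P^k(B_t^{\,c}\mid\mathcal F_t)$. Then

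$$
\mathbb E^k\{\beta_\tau\}=\mathbb P^k(B_\tau^{\,c})\le\alpha/\mu_k. \tag{13}
$$

Define

$$
\gamma\triangleq1-\max\{\epsilon,\epsilon_0,\epsilon_1\}>0,\qquad\Delta_n\triangleq\max_{0\le r\le t\le n}(L_t-L_r)\ge0.
$$

By (3), $\Delta_n\le nD_k+2\max_{t\le n}|L_t-tD_k|=nD_k+o(n)$ almost surely under $\mathbb P^k$.

Suppose that sequence $s_t$ was first sampled at time $r+1$. Its probability $q$ of being abnormal, given $\mathcal F_r$ and $\theta=\theta_k$, is either $\epsilon$ or a convex combination of $\epsilon_0$ and $\epsilon_1$. Thus $1-q\ge\gamma$. On $B_t$, for $t\le n$, Bayes' rule gives

$$
\beta_t=\frac{1-q}{1-q+q\,e^{L_t-L_r}}\ge\gamma e^{-\Delta_n}. \tag{14}
$$

Fix $\eta\in(0,1/2)$ and take $n\triangleq\lfloor(1-2\eta)|\log\alpha|/D_k\rfloor$. If $\tau\le n$, then by (14) at least one of three events occurs: the decision is wrong, $\Delta_n>(1-\eta)|\log\alpha|$, or $\beta_\tau\ge\gamma\alpha^{1-\eta}$. By (13) and Markov's inequality,

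$$
\mathbb P^k(\tau\le n)\le\frac\alpha{\mu_k}+\mathbb P^k\big(\Delta_n>(1-\eta)|\log\alpha|\big)+\frac{\alpha^\eta}{\gamma\mu_k}.
$$

The right side does not depend on the strategy and tends to zero with $\alpha$. Since $\mathbb E^k\{\tau\}\ge n\,\mathbb P^k(\tau>n)$, we obtain $N_k(\alpha)\ge(1-o(1))\,n$. Letting $\eta\to0$ completes the proof. ∎

We can now prove [1, Theorem 2], together with its counterpart for the Bayesian cost. We write $x\sim y$ for $x=y(1+o(1))$.

**Theorem 1** *Consider the model of Section 2 under conditions (2), and let $\mathsf P_{\mathsf e}=\mathsf P_{\mathsf e}(\Phi_c)$. Then $\mathsf P_{\mathsf e}\to0$ if and only if $c\to0$. In this limit, for every $k\in\{1,\dots,M\}$,*

$$
\inf_{\Phi:\ \mathsf P_{\mathsf e}(\Phi)\le\mathsf P_{\mathsf e}}\mathbb E^k\{\tau\}\ \sim\ \mathbb E^k\{\tau_c\}\ \sim\ \frac{|\log\mathsf P_{\mathsf e}|}{D(f_{\theta_k}\|f_0)}. \tag{15}
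$$

*Moreover,*

$$
\inf_\Phi R_c(\Phi)\ \sim\ R_c(\Phi_c)\ \sim\ c\,|\log c|\sum_{k=1}^M\frac{\mu_k}{D_k}. \tag{16}
$$

*Proof.* Whatever the value of $\hat k_t$, Lemma 2 gives

$$
\tau_c\le\nu_c\qquad\text{and}\qquad\mathsf P_{\mathsf e}=\mathbb E\{1-\pi_{\tau_c}\}\le Kc. \tag{17}
$$

Hence $c\to0$ implies $\mathsf P_{\mathsf e}\to0$. Conversely, for $c\ge c_0$ with $c_0\in(0,1)$, we have $\mathbb E^k\{\tau_c\}\le\mathbb E^k\{\nu_{c_0}\}<\infty$. Lemma 4 then keeps $\mathsf P_{\mathsf e}$ bounded away from zero. In particular, $\mathsf P_{\mathsf e}>0$ for each $c$.

As $c\to0$, Lemma 4, Lemma 3, and (17) yield

$$
(1-o(1))\frac{|\log\mathsf P_{\mathsf e}|}{D_k}\le N_k(\mathsf P_{\mathsf e})\le\mathbb E^k\{\tau_c\}\le(1+o(1))\frac{|\log c|}{D_k}\le(1+o(1))\frac{|\log\mathsf P_{\mathsf e}|}{D_k}.
$$

The two ends agree to first order, which proves (15).

Averaging over $k$ and using $\mathsf P_{\mathsf e}\le Kc$ gives the second relation in (16). Any strategy with cost at most $R_c(\Phi_c)$ has error at most $R_c(\Phi_c)$, and $|\log R_c(\Phi_c)|\sim|\log c|$. By Lemma 4, its mean delay is at least $(1-o(1))|\log c|\sum_k\mu_k/D_k$, uniformly over such strategies. This proves the first relation. ∎

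The stopping rule enters this proof only through (17). The theorem therefore also holds when (4) is combined with any adapted upper threshold taking values in $[1-Kc,\,1-c]$. In particular, the constant threshold $1-c$ is first-order optimal, and it requires neither dynamic programming nor the estimate $\hat k_t$.

## 4. CONCLUSION

Under conditions (2), we have proved that the strategy of [1] is first-order optimal for every abnormal distribution and for the Bayesian cost. Switching never lowers the probability of sampling an abnormal sequence, and it keeps that probability bounded away from zero. These two properties make the potential $V_t$ contract. The contraction places the thresholds within order $c$ of one and makes the search settle, after which the delay is governed by a single random walk.
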